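# What the Endpoint Link Learns: Conformal Identifiability for WEINCE

Claude

*Autonomous unpublished manuscript*

## Abstract

WEINCE modifies InfoNCE with the endpoint logit $-\beta\log(1-s)$, where $\beta$ is fitted to the tail of the negative similarities. We ask which representations this logit selects. For embeddings with a density on the $k$-sphere, the fitted index tends to $k/2$, and at this value the large-batch loss acquires a conformal symmetry. We prove that the endpoint loss then recovers spherical latents up to a Möbius transformation, for every continuous positive augmentation density that decreases strictly with distance. The result covers near-minimizers of the finite-batch loss among all measurable encoders without atoms. We also determine the optimal loss up to $o(1)$ and show that Möbius maps can be far from optimal at every smaller positive exponent. The main tool is a new sharp extension of the logarithmic Hardy–Littlewood–Sobolev inequality to dependent pairs.

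## 1. Introduction

Contrastive objectives such as InfoNCE (Oord et al., 2018) are valued for the geometry of their minimizers. The softmax loss favors aligned positive pairs and uniformly spread embeddings (Wang & Isola, 2020; Betser et al., 2026). When the latents are uniform on a sphere and positives follow the matching von Mises–Fisher law, its infinite-batch minimizers recover the latents up to an orthogonal map (Zimmermann et al., 2021). Later work allows other distances and anisotropy (Matthes et al., 2023; Rusak et al., 2025) and removes differentiability assumptions (Zaliaduonis et al., 2026). These recovery theorems share a mechanism: the link can represent the true conditional law, so minimizing cross entropy forces it to do so.

Erol et al. (2026) use extreme value theory to argue for a different link. Their objective, WEINCE, blends softmax logits with an endpoint shortfall logit, whose slope is estimated from the hardest negatives. The estimate ignores the positives, so the link has no reason to match the augmentations. In fact, its limiting kernel is not even integrable, and the usual recovery argument cannot apply.

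We show that recovery nevertheless holds, with the orthogonal group replaced by the Möbius group. The fitted index is exactly the value at which a conformal map changes the attraction and repulsion terms by opposite amounts.

The closest analytic result is the sharp logarithmic Hardy–Littlewood–Sobolev (HLS) inequality (Carlen & Loss, 1992; Beckner, 1993). In our setting it treats a positive that is independent of its anchor, and therefore says nothing about recovery. Logarithmic attraction also appears in the continuum limit of t-SNE, for which Calder et al. (2026) establish a unique smooth minimizer in dimension one.

We make three contributions. First, we extend the logarithmic HLS inequality, with its sharp constant, to arbitrary encodings of dependent pairs. Second, we use it to find the optimal endpoint loss and its near-minimizers, with no parametric model of the augmentations and no smoothness or injectivity of the encoder. Third, we show that the fitted index is a threshold, and that adding a softmax term at the threshold forces the embeddings to shrink to a point.

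## 2. Revisiting WEINCE via Conformal Geometry

Fix $k\ge2$. Let $\mathbb S\subset\mathbb R^{k+1}$ be the unit sphere and $\sigma$ its uniform probability measure. Distances are Euclidean, and $B(u,t)$ is the closed cap of radius $t$ about $u$. Its measure $F(t)$ satisfies
$$F'(t)=kv_k\,t^{k-1}(1-t^2/4)^{k/2-1},\qquad v_k=\frac{\Gamma((k+1)/2)}{k\sqrt\pi\,\Gamma(k/2)}.$$

**Assumption 2.1 (Isotropic augmentations).** The latent pair $(Z,Z^+)$ has density $p(|z-z^+|)$ with respect to $\sigma\otimes\sigma$. The function $p$ is continuous, positive and strictly decreasing on $[0,2]$. The negatives $Z_1,\dots,Z_K$ are independent draws from $\sigma$, independent of the pair.

This includes von Mises–Fisher, Laplace and Student kernels of every bandwidth.

As in Zimmermann et al. (2021), we compose the network with the data generator. An *encoder* is then a measurable map $f:\mathbb S\to\mathbb S$. We require only that the law $\mu$ of $f(Z)$ have no atoms, so that the endpoint logits are almost surely finite. Write $U=f(Z)$, $U^+=f(Z^+)$, $U_i=f(Z_i)$ and $T=|U-U^+|$.

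### 2.1 The Population Objective

With its stop-gradient statistics held fixed, WEINCE assigns to a cosine similarity $s$ the logit $(1-\lambda)s/\tau-\lambda\beta\log(1-s)$. Two points at distance $t$ have $1-s=t^2/2$, which gives the following form.

**Definition 2.2 (WEINCE loss).** Put $\alpha=(1-\lambda)/\tau$, $b=\lambda\beta$ and $g(t)=t^{-2b}e^{-\alpha t^2/2}$. Then
$$\mathcal L_K(f)=\mathbb E\,\ell,\qquad \ell=\log\Big(1+\sum_{i=1}^K\frac{g(|U-U_i|)}{g(T)}\Big).$$
A sequence $f_K$ is *asymptotically optimal* if $\mathcal L_K(f_K)-\inf_f\mathcal L_K(f)\to0$.

The pure endpoint link is the case $\alpha=0$.

### 2.2 The Fitted Tail Index

The TailFit routine of Erol et al. takes the $m$ smallest negative shortfalls $\delta_{(1)}\le\dots\le\delta_{(m)}$, where $\delta=1-s$. It returns the regression slope $\hat\beta$ of $\log(i/(m+1))$ on $\log\delta_{(i)}$. This is a familiar type of tail and dimension estimator (Kratz & Resnick, 1996; Levina & Bickel, 2004), and its limit is standard.

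**Lemma 2.3.** *If $\mu$ has a density, $m\to\infty$ and $m/K\to0$, then $\hat\beta\to k/2$ in probability.*

Appendix C includes the short proof. The lemma singles out one exponent and leads to our question:

> *Which encoders does the endpoint loss prefer when its exponent is the tail index of the negatives?*

### 2.3 A Conformally Invariant Energy

Let $[x,y]=x_0y_0-\sum_{i=1}^{k+1}x_iy_i$, so that $[(1,z),(1,z')]=|z-z'|^2/2$. A linear map $A$ preserving this form induces a *Möbius map* $\phi$ of $\mathbb S$ through $A(1,z)=j(z)^{-1}(1,\phi(z))$. We choose the sign of $A$ so that $j>0$. Then
$$|\phi(z)-\phi(z')|^2=j(z)j(z')|z-z'|^2,\tag{2.1}$$
and $\phi$ has Jacobian $j^k$.

A *randomized encoder* is a Markov kernel on $\mathbb S$, applied independently to $Z$ and $Z^+$ to produce $V$ and $V^+$. When $V$ has a bounded density $\rho$, define
$$\mathcal E(V)=k\,\mathbb E\log|V-V^+|+\int\rho\log\rho\,d\sigma,\qquad \mathcal E_*=k\,\mathbb E\log|Z-Z^+|.$$
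By (2.1), applying a Möbius map to $V$ adds $k\,\mathbb E\log j(V)$ to the first term and subtracts it from the second. Thus $\mathcal E$ is conformally invariant.

**Theorem 2.4 (Logarithmic HLS inequality for dependent pairs).** *Let $(Z,Z^+)$ have density $p(|z-z^+|)$, where $p\ge0$ is bounded and nonincreasing. Every randomized encoder with a bounded density satisfies*
$$\mathcal E(V)\ge\mathcal E_*.$$
*Möbius maps attain equality.*

The proof is in Appendix A. For $p\equiv1$ this is the classical inequality. For a diffeomorphism $f$ with Jacobian $J_f$, it gives
$$\mathbb E\Big[\log\frac{|f(Z)-f(Z')|}{|Z-Z'|}\ \Big|\ |Z-Z'|\le r\Big]\ \ge\ \frac1k\int\log J_f\,d\sigma$$
at every scale $r$, where $Z$ and $Z'$ are independent and uniform.

## 3. Recovery at the Critical Index

### 3.1 Near-Minimizers Are Möbius Maps

**Theorem 3.1 (Conformal identifiability).** *Under Assumption 2.1, let $b=k/2$ and $\alpha\ge0$. As $K\to\infty$:*

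*(a) The optimal loss is*
$$\inf_f\mathcal L_K(f)=\log K+\log\log K+\log v_k+k\,\mathbb E\log|Z-Z^+|+o(1).$$

*(b) For every asymptotically optimal sequence $f_K$, there are Möbius maps $\phi_K$ with*
$$\mathbb E\,|\phi_K(f_K(Z))-Z|^2\to0.$$

*(c) If $\alpha=0$, every fixed Möbius map is asymptotically optimal. If $\alpha>0$, every asymptotically optimal sequence satisfies $\mathbb E|f_K(Z)-\mathbb Ef_K(Z)|^2\to0$.*

The proof is in Appendix B. The infimum is taken before the limit, so competing encoders may have singular laws and may adapt their fine structure to $K$.

By (a), the best loss eventually exceeds the value $\log(K+1)$ of a uniform guess. The link thus selects the right geometry while being a poor probability model. By (c), the Möbius ambiguity cannot be reduced for the pure link, and near-optimal embeddings need not be close to uniform. When a softmax term is present, its attraction survives in the limit but its repulsion does not. The embeddings then shrink while keeping their conformal shape.

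Neither effect changes what a linear probe can express.

**Corollary 3.2 (Linear probes).** *Let $Y=\arg\max_c w_c^\top(1,Z)$ for finitely many distinct vectors $w_c$. In the setting of Theorem 3.1(b), affine classifiers of $f_K(Z)$ can predict $Y$ with error tending to zero.*

*Proof.* Let $A_K$ induce $\phi_K$. The scores $w_c^\top A_K(1,u)$ equal $w_c^\top(1,\phi_K(u))$ up to a common positive factor. Now apply (b), noting that ties in the definition of $Y$ have probability zero. ∎

### 3.2 The Fitted Index Is a Threshold

**Theorem 3.3 (Other exponents).**

*(a) Let $0<b<k/2$, $\alpha\ge0$ and $M>0$. There are a von Mises–Fisher kernel $p$ and an encoder $f$ such that, for all large $K$,*
$$\mathcal L_K(f)\le\inf_{\phi\text{ Möbius}}\mathcal L_K(\phi)-M.$$

*(b) Under Assumption 2.1, let $b\ge k/2$ and $\alpha=0$. If $f(Z)$ has a density bounded above and away from zero, then*
$$\mathcal L_K(f)-\mathcal L_K(\mathrm{id})\to\frac{2b}{k}\big(\mathcal E(f(Z))-\mathcal E_*\big)\ge0.$$
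*The limit vanishes exactly when $f$ agrees almost everywhere with a Möbius map.*

The proof is in Appendix C. With $\beta=k/2$, every constant blend $0<\lambda<1$ falls under (a). Keeping a blend at the threshold requires $\beta=k/(2\lambda)$, and then Theorem 3.1(c) applies.

## 4. Conclusion

The index that WEINCE estimates is the smallest positive exponent at which the endpoint loss favors the latent geometry for all monotone isotropic augmentations. At that exponent, the loss determines the latent sphere up to its conformal group.

These results concern unclipped logits, fixed values of $(\lambda,\beta)$ shared by all anchors, and equal latent and embedding dimensions. They are asymptotic in $K$ with $k$ and $p$ fixed. They make no claim about training dynamics or practical batch sizes, and we ran no experiments. Above the threshold, we have compared only fixed encoders with regular densities.

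## Impact Statement

This is a mathematical study of an existing objective, and it involves no data or trained models.

## A. Proof of the Inequality for Dependent Pairs

Throughout the appendices, $p_0=p(2)$ and $p_1=p(0)$. We write $\mathbb P_0$ and $\mathbb E_0$ for the model in which $Z^+$ is independent of $Z$, so that $p_0\mathbb P_0\le\mathbb P\le p_1\mathbb P_0$.

### A.1 Proof Structure

We rearrange twice, first on the latent sphere and then on the embedding sphere.

1. Write $-\log|V-V^+|$ as an integral over the balls containing both points.
2. Bound the contribution of each ball by latent isoperimetry. This leaves a functional of $\rho$ alone.
3. Show that this functional is conformally invariant and does not increase under rearrangement.
4. Conclude by competing symmetries.

The individual tools are classical. Ball representations appear in Takenaka (1991), and the invariant measure on spheres in Langevin & O'Hara (2005). Feige & Schechtman (2002) bound cuts by spherical isoperimetry. Step 4 follows Carlen & Loss (1992).

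### A.2 Fundamental Results from Rearrangement Theory

Inverse stereographic projection $\mathcal S:\mathbb R^k\to\mathbb S$ satisfies (2.1) with $j(x)=2/(1+|x|^2)$. A density $\rho$ on $\mathbb S$ corresponds to the density $\tilde\rho=j^k\,\rho\circ\mathcal S$ with respect to $dx/|\mathbb S|$. A star denotes symmetric decreasing rearrangement on $\mathbb R^k$.

**(F1) Spherical rearrangement** (Baernstein & Taylor, 1976). Let $p$ be bounded and nonincreasing. Among sets $A,A'$ of measure $m$, the probability $\mathbb P(Z\in A,Z^+\in A')$ is maximized by taking $A=A'$ to be a cap.

**(F2) Riesz rearrangement** (Lieb & Loss, 2001, Theorem 3.7). For nonnegative functions on $\mathbb R^k$ vanishing at infinity, $\int h_1(h_2*h_3)\le\int h_1^*(h_2^**h_3^*)$.

**(F3) Competing symmetries** (Carlen & Loss, 1990; Lieb & Loss, 2001, Theorem 4.6, applied to $\sqrt{\tilde\rho}\in L^2$). Start from any probability density on $\mathbb S$. Alternate a fixed right-angle rotation, taking the projection pole to the equator, with the operation $\tilde\rho\mapsto\tilde\rho^*$. The resulting densities converge to $1$ in $L^1(\sigma)$.

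**(F4) Sharp HLS inequality with exponent one** (Lieb, 1983). For every probability density $\rho$,
$$\iint\frac{(\rho(u)\rho(v))^{1-1/(2k)}}{|u-v|}\,d\sigma\,d\sigma\le\iint\frac{d\sigma\,d\sigma}{|u-v|}.$$

### A.3 The Cap Profile

Let $\Lambda(m)=\mathbb P(Z,Z^+\in C_m)$ for a cap $C_m$ of measure $m$, and put $\Theta(m)=\Lambda(m)-m^2$.

**Lemma A.1.**

*(i) If $0\le h\le1$, then $\mathbb E\,h(Z)h(Z^+)\le\Lambda(\int h\,d\sigma)$.*

*(ii) $\Lambda$ is convex, with $\Lambda(0)=\Lambda'(0)=0$.*

*(iii) $\Theta(m)=\Theta(1-m)$ and $|\Theta(m)|\le p_1\min(m,1-m)^2$.*

*Proof.* (i) The expression is linear in each of its two copies of $h$. By the bathtub principle, each copy can in turn be replaced by an indicator with the same integral, without decreasing the value. Now apply (F1).

(ii) Adding a thin shell to the cap gives
$$\Lambda'(m)=2\int_{C_m}p(|z-z'|)\,d\sigma(z'),\qquad z\in\partial C_m.$$
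By rotation invariance, we may evaluate this using nested caps that are all tangent at one point $z$. Hence $\Lambda'$ is nondecreasing.

(iii) Passing to complements gives $\Lambda(1-m)=1-2m+\Lambda(m)$. Also $0\le\Lambda(m)\le p_1m^2$ and $p_1\ge1$. ∎

### A.4 Completing the Proof of Theorem 2.4

Let $y=\mathcal S^{-1}V$ and $y^+=\mathcal S^{-1}V^+$. Write $\mu$ for the law of $V$ in either coordinate system. By (2.1),
$$\mathcal E(V)=k\,\mathbb E\log|y-y^+|+\mathbb E\log\tilde\rho(y).$$
Both logarithms are integrable because $p$ and $\rho$ are bounded.

**Step 1: The logarithm as an integral over balls.** On Euclidean balls $B$ with center $x$ and radius $r$, put $dB=dx\,dr/(\omega_kr^{k+1})$, where $\omega_k$ is the volume of the unit ball. Let $\omega_k\chi(w)$ be the volume shared by two unit balls whose centers are at distance $w$. The function $\chi$ is Lipschitz, equals $1$ at zero, and vanishes on $[2,\infty)$. With $d=|y-y^+|$,
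$$\int_{r\le L}\mathbf 1\{y,y^+\in B\}\,dB=\int_{d/L}^\infty\frac{\chi(w)}w\,dw=\log\frac Ld+\gamma_k+\int_0^{d/L}\frac{1-\chi(w)}w\,dw$$
for a constant $\gamma_k$. The last integral lies between $0$ and $C\log(1+d/L)$. Dominated convergence gives
$$-\mathbb E\log|y-y^+|=\lim_{L\to\infty}\Big[\int_{r\le L}\mathbb P(y,y^+\in B)\,dB-\log L-\gamma_k\Big].\tag{A.1}$$

**Step 2: Rearranging the latents.** Apply Lemma A.1(i) to $h(z)=\mathbb P(y\in B\mid Z=z)$. This gives $\mathbb P(y,y^+\in B)\le\Lambda(\mu(B))$. Therefore $\mathcal E(V)\ge\mathcal J(\rho)$, where
$$\mathcal J(\rho)=\mathbb E\log\tilde\rho(y)-k\lim_{L\to\infty}\Big[\int_{r\le L}\Lambda(\mu(B))\,dB-\log L-\gamma_k\Big].\tag{A.2}$$
The next step shows that the limit exists. Since $\mathcal S$ maps balls to caps, equality holds for $V=Z$. Thus $\mathcal J(1)=\mathcal E_*$.

**Step 3: Two symmetries of $\mathcal J$.** Regard $dB$ as a measure on the spheres $\partial B$. It is invariant under similarities. Inversion sends $(x,r)$ to $(x/Q,r/|Q|)$, where $Q=|x|^2-r^2$. This map has Jacobian $|Q|^{-k-1}$, so it also preserves $dB$. Hence $dB$ is Möbius invariant.

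In terms of the center $c\in\mathbb S$ and angular radius $\theta\le\pi/2$ of a sphere, $dB$ is a constant multiple of $(\sin\theta)^{-k-1}d\theta\,d\sigma(c)$. By invariance it suffices to check this at $c=\mathcal S(0)$. There $r=\tan(\theta/2)$, and all $k+1$ coordinates are stretched by $\frac12\sec^2(\theta/2)$.

If $\rho\le M$, Lemma A.1(iii) gives
$$|\Theta(\mu(B))|\le CM^2\theta^{2k},\tag{A.3}$$
which is integrable against $dB$. Split $\Lambda(m)=m^2+\Theta(m)$ in (A.2), and apply (A.1) under $\mathbb P_0$ to the first part. We obtain
$$\mathcal J(\rho)=\int\rho\log\rho\,d\sigma+k\iint_{\mathbb S\times\mathbb S}\log|u-v|\,d\mu\,d\mu-k\int\Theta(\mu(B))\,dB.\tag{A.4}$$
Because $\Theta(m)=\Theta(1-m)$, the last integrand does not depend on which side of $\partial B$ is used. Hence $\mathcal J$ is invariant under rotations of $\mathbb S$.

Next, replace $\tilde\rho$ by $\tilde\rho^*$. The first term of (A.2) is unchanged. For fixed $r$, the function $q(x)=\mu(B)$ is a constant multiple of the convolution of $\tilde\rho$ with the indicator of a centered ball. For $a\ge0$,
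$$\int(q-a)_+\,dx=\sup_{|A|<\infty}\Big(\int_Aq\,dx-a|A|\Big),$$
and this does not decrease, by (F2). Lemma A.1(ii) gives $\Lambda(m)=\int_0^1(m-a)_+\,d\Lambda'(a)$ with $d\Lambda'\ge0$. So $\int\Lambda(q)\,dx$ does not decrease, and $\mathcal J$ does not increase.

**Step 4: Competing symmetries.** Let $\rho_n$ be the sequence in (F3). Both operations preserve the bound $\rho\le M$, since it reads $\tilde\rho\le Mj^k$ and $j$ is symmetric decreasing. All three terms in (A.4) therefore converge, the last by (A.3). Thus
$$\mathcal E(V)\ge\mathcal J(\rho)\ge\lim_n\mathcal J(\rho_n)=\mathcal J(1)=\mathcal E_*.\qquad∎$$

### A.5 Near Equality

**Lemma A.2.** *Under Assumption 2.1, let $V_n$ have bounded densities $\rho_n$ and satisfy $\mathcal E(V_n)\to\mathcal E_*$. Then, in $\mathbb P_0$-probability,*
$$D_n:=\log\frac{|V_n-V_n^+|}{|Z-Z^+|}+\frac1{2k}\log\big(\rho_n(V_n)\rho_n(V_n^+)\big)\to0.$$

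*Proof.* Let $t=|Z-Z^+|$ and $H_n(r)=\mathbb E_0[D_n\mathbf 1\{t\le r\}]$. Theorem 2.4 for the kernel $\mathbf 1\{t\le r\}/F(r)$ gives $H_n(r)\ge0$. Moreover,
$$\frac{\mathcal E(V_n)-\mathcal E_*}{k}=\mathbb E_0[p(t)D_n]=p_0H_n(2)+\int_0^2H_n\,d(-p).$$
Both terms on the right therefore tend to zero.

Inequality (F4) says that
$$\mathbb E_0[t^{-1}e^{-D_n}]\le\mathbb E_0[t^{-1}]<\infty.\tag{A.5}$$
Since $t\le2$, the negative parts of $D_n$ are bounded in $L^2$. By Cauchy–Schwarz,
$$H_n(r)\le H_n(r')+C\sqrt{F(r')-F(r)}\qquad(r<r').$$
Taking $r'=2$ bounds $H_n$ uniformly. The measure $d(-p)$ charges every interval. Averaging over $r'\in(r,r+\eta)$ against it, and then letting $\eta\downarrow0$, shows that $H_n(r)\to0$ for every $r$. Hence, for $r>0$,
$$\mathbb E_0[\mathbf 1\{t>r\}t^{-1}D_n]=\frac{H_n(2)}2-\frac{H_n(r)}r+\int_r^2\frac{H_n(x)}{x^2}\,dx\to0.$$
Combining this with (A.5),
$$\limsup_n\mathbb E_0\big[\mathbf 1\{t>r\}\,t^{-1}(e^{-D_n}-1+D_n)\big]\le\mathbb E_0[\mathbf 1\{t\le r\}\,t^{-1}].$$
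The right side vanishes as $r\downarrow0$. The function $e^{-x}-1+x$ is nonnegative and bounded away from zero outside each neighborhood of $0$, which proves the claim. ∎

**Lemma A.3.** *Let $(Z,w_n)$ and $(Z',w_n')$ be i.i.d., with $Z\sim\sigma$ and $w_n>0$. Suppose that encoders $f_n$ satisfy*
$$w_nw_n'|f_n(Z)-f_n(Z')|^2-|Z-Z'|^2\to0$$
*in probability. Then there are Möbius maps $\phi_n$ with $\phi_n(f_n(Z))\to Z$ in probability. If the displayed difference is almost surely zero, $f_n$ agrees almost everywhere with a Möbius map.*

*Proof.* Take independent copies indexed by $i=0,\dots,k+2$. Put $\zeta_i=(1,Z^{(i)})$ and $\eta_i=w_n^{(i)}(1,f_n(Z^{(i)}))$. All differences $[\eta_i,\eta_l]-[\zeta_i,\zeta_l]$ tend to zero in probability.

The vectors $\zeta_1,\dots,\zeta_{k+2}$ almost surely form a basis. Choose $c>0$ so that their determinant has modulus at least $c$ with probability at least $1/2$. By Fubini's theorem, for each $n$ we can fix a realization of copies $1,\dots,k+2$ in this event so that the differences still tend to zero. For differences involving index $0$, the convergence is in probability.

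Define a linear map by $M_n\zeta_i=\eta_i$ for $i\ge1$, and let $J$ be the matrix of $[\cdot,\cdot]$. The bases are uniformly well conditioned, so $J_n=M_n^\top JM_n\to J$. The power series $N_n=(JJ_n)^{-1/2}$ satisfies $N_n\to I$ and $N_n^\top J_nN_n=J$. Thus $A_n=M_nN_n$ preserves the form. For $i\ge1$,
$$[A_n^{-1}\eta_0,N_n^{-1}\zeta_i]=[\eta_0,\eta_i]=[\zeta_0,\zeta_i]+o_{\mathbb P}(1).$$
It follows that $A_n^{-1}\eta_0-\zeta_0\to0$ in probability. Let $\phi_n$ be the map induced by $A_n^{-1}$. In the exact case, $N_n=I$ and all errors vanish. ∎

## B. Asymptotics of the Critical Loss

Here $b=k/2$ and $c_K=\log(v_kK\log K)$.

### B.1 A Lower Bound Uniform over Encoders

**Lemma B.1.** *Suppose that $\mathcal L_K(f_K)\le\log K+2\log\log K$. There are randomized encoders $V_K$ with bounded densities such that*
$$\mathcal L_K(f_K)\ge c_K+\mathcal E(V_K)+\tfrac\alpha2\mathbb ET^2-o(1),$$
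*and $|V_K-V_K^+|/T\to1$ in $\mathbb P_0$-probability. Here $T=|f_K(Z)-f_K(Z^+)|$.*

*Proof.* Fix $0<\varepsilon<1/(5k)$. Put
$$R=K^\varepsilon,\qquad \delta_K=\frac{\log\log K}{\log K},\qquad c_K'=c_K+\log(1-5k\varepsilon).$$
All constants and error terms below depend only on $k,p,\alpha,\varepsilon$. It suffices to prove the lemma with $c'_K$ in place of $c_K$, and then let $\varepsilon\to0$ sufficiently slowly.

**Step 1: Tails of the sample loss.** Under $\mathbb P_0$ the candidates are exchangeable, so $\mathbb E_0e^{-\ell}=1/(K+1)$. Since $x_+^2\le e^x$, we get the first bound below. The second then follows from the hypothesis.
$$\mathbb E(\log K-\ell)_+^2\le p_1,\qquad \mathbb E(\ell-\log K)_+=O(\log\log K).\tag{B.1}$$
In particular, $\mathbb P(\ell\ge(1+\varepsilon/2)\log K)=O(\delta_K)$.

**Step 2: Locating the scale of the encoder.** Let $a$ be the infimum of the radii of caps with $\mu$-mass at least $1/2$. Since $\mu$ has no atoms, $0<a\le2$. Choose $u_0$ with $\mu(B(u_0,2a))\ge1/2$, and define
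$$G=\{u\in B(u_0,aR):\ \mu(B(u,a/R))\le1/R\}.$$
We claim that $\mu(G^c)=O(\delta_K)$.

Consider the event that $U\in B(u_0,2a)$, that $U^+\notin B(u_0,aR)$, and that at least $K/4$ negatives lie in $B(u_0,2a)$. On it, $\ell\ge\log(KR^k)-O(1)$. For large $K$, its probability is at least $(p_0/4)\mu(B(u_0,aR)^c)$.

Consider next the event that $\mu(B(U,a/R))>1/R$, that $T>a/2$, and that at least $K/(2R)$ negatives lie in $B(U,a/R)$. On it, $\ell\ge\log(KR^{k-1})-O(1)$. Every cap of radius $a/2$ has mass below $1/2$. So, for large $K$, this event has probability at least $(p_0/4)\mu\{u:\mu(B(u,a/R))>1/R\}$.

Both events have probability $O(\delta_K)$ by Step 1, which proves the claim.

**Step 3: Bounding the partition function.** The Poisson kernels
$$P_s(u,v)=\frac{1-e^{-2s}}{|e^{-s}u-v|^{k+1}}$$
are symmetric Markov densities on $\mathbb S$ with $P_sP_{s'}=P_{s+s'}$. As $s\to0$, uniformly in $t=|u-v|$,
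$$P_s(u,v)=(1+O(s))\frac{2s}{(s^2+t^2)^{(k+1)/2}}.\tag{B.2}$$
Put $s_1=aK^{-1/k}R^3$, $s_2=aR^{-2}$ and
$$\tilde g(u,v)=kv_k\int_{s_1}^{s_2}P_s(u,v)\,\frac{ds}s.$$
Since $kv_k\int_0^\infty2(s^2+t^2)^{-(k+1)/2}ds=t^{-k}$, we have
$$\tilde g\le(1+o(1))\,t^{-k}\min(1,Cs_2/t).$$
Considering $t\le\sqrt{s_2}$ and $t>\sqrt{s_2}$ separately gives $\tilde g\le(1+o(1))g(t)$.

The sum $\tilde S=\sum_i\tilde g(u,U_i)$ has mean
$$\bar S(u)=e^{c_K'}\nu(u),\qquad \nu(u)=\frac1{\log(s_2/s_1)}\int_{s_1}^{s_2}P_s\mu(u)\,\frac{ds}s.$$
Each summand is at most $Cs_1^{-k}=CKa^{-k}R^{-3k}$. For $u\in G$, at least half of the mass of $\mu$ lies within distance $2aR$ of $u$. Hence (B.2) gives $\bar S(u)\ge cKa^{-k}R^{-k-3}$, and
$$\operatorname{Var}\tilde S/\bar S^2\le CR^{3-2k}\le C/R.$$
By Chebyshev's inequality, $\tilde S\ge(1-R^{-1/4})\bar S$ with probability at least $1-CR^{-1/2}$.

Let $\bar\ell(u,v)=\mathbb E[\ell\mid U=u,U^+=v]$. For distinct $u,v\in G$ we have $\bar S(u)/g(t)\le CK^2$. Since $\ell\ge0$,
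$$\begin{aligned}\bar\ell(u,v)&\ge(1-CR^{-1/2})\log\big(1+(1-o(1))\bar S(u)/g(t)\big)\\&\ge c_K'+k\log t+\log\nu(u)+\tfrac\alpha2t^2-o(1).\end{aligned}\tag{B.3}$$

**Step 4: Discarding exceptional points.** On $G\times G$, define
$$h(u,v)=k\log\max(t,a/R)+\log\nu(u)\le\log(CK).$$
Use (B.3) when $t>a/R$, and $\bar\ell\ge0$ otherwise. This gives
$$\bar\ell\ge c_K'+h+\tfrac\alpha2t^2-o(1)-C\log K\cdot\mathbf 1\{t\le a/R\}.\tag{B.4}$$
By the definition of $G$, the last term has integral $O(\log K/R)=o(1)$ against $\mu\otimes\mu$.

Let $\mathcal G=\{U,U^+\in G\}$, so that $\mathbb P(\mathcal G^c)=O(\delta_K)$. By (B.1) and Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{\mathcal G^c}(\ell-c'_K)]\ge-O(\sqrt{\delta_K})-O(\delta_K\log\log K)=-o(1).$$
Together with (B.4), this yields
$$\mathcal L_K(f_K)\ge c_K'+\mathbb E[\mathbf 1_{\mathcal G}h(U,U^+)]+\tfrac\alpha2\mathbb ET^2-o(1).\tag{B.5}$$

Let $\mu'=\mu(\cdot\mid G)$. We have $c'_K\ge\log K$ for large $K$, and $\mathbb P\ge p_0\mathbb P_0$. So (B.1) and (B.4) also give $\iint h_+\,d\mu'd\mu'=O(\log\log K)$.

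Set $W=U$ if $U\in G$, and otherwise draw $W$ independently from $\mu'$. Define $W^+$ likewise. Both have law $\mu'$. On $\mathcal G^c$, their joint law is at most $2p_1\mu(G^c)\,\mu'\otimes\mu'$. Therefore
$$\mathbb E\,h(W,W^+)\le\mathbb E[\mathbf 1_{\mathcal G}h(U,U^+)]+O(\delta_K\log\log K).\tag{B.6}$$

**Step 5: Smoothing.** By Jensen's inequality and $\mu\ge\mu(G)\mu'$, some $s\in[s_1,s_2]$ satisfies
$$\mathbb E\log\nu(W)\ge\mathbb E\log P_s\mu'(W)-o(1).$$
Draw $V$ from $P_{s/2}(W,\cdot)$, and $V^+$ likewise. The density $\rho=P_{s/2}\mu'$ of $V$ is bounded. The semigroup property gives $P_s\mu'(W)=\mathbb E[\rho(V)\mid W]$. A second use of Jensen's inequality yields
$$\mathbb E\log\nu(W)\ge\int\rho\log\rho\,d\sigma-o(1).$$
Integrating (B.2) gives $\mathbb E|V-W|^{1/2}\le C\sqrt s$, so
$$\mathbb E\big(R|V-W|/a\big)^{1/2}\le CR^{-1/2}.\tag{B.7}$$
By the triangle inequality and $\log(1+x)\le\sqrt x$,
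$$\mathbb E\log|V-V^+|\le\mathbb E\log\max(|W-W^+|,a/R)+o(1).$$
Thus $\mathcal E(V)\le\mathbb Eh(W,W^+)+o(1)$. Combining this with (B.5) and (B.6) proves the lower bound.

Finally, with $\mathbb P_0$-probability tending to one, $W=U$, $W^+=U^+$ and $T>a/R$. Then (B.7) gives $|V-V^+|/T\to1$ in probability. ∎

### B.2 An Upper Bound for Möbius Maps

**Lemma B.2.** *For each Möbius map $\phi$,*
$$\mathcal L_K(\phi)\le c_K+\mathcal E_*+\tfrac\alpha2\mathbb E|\phi(Z)-\phi(Z^+)|^2+o(1).$$

*Proof.* The density $\rho$ of $\phi(Z)$ is continuous and positive. Write $g_i=g(|U-U_i|)$, and let
$$S'=\sum_i\min(g_i,K),\qquad S''=\sum_ig_i\mathbf 1\{g_i>K\}.$$
The formula for $F'$ gives $\mathbb E[S'\mid U]=(v_k\rho(U)+o(1))K\log K$ uniformly. It also gives $\mathbb P(g_i>x)\le C/x$. Subadditivity of the square root then yields $\mathbb E\sqrt{g(T)+S''}=O(\sqrt K)$.

With $N=K\sqrt{\log K}$,
$$\ell+\log g(T)\le\log(N+S')+\sqrt{(g(T)+S'')/N}.$$
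Take expectations, and apply Jensen's inequality to the first term on the right conditionally on $U$. This gives $\mathcal L_K(\phi)\le c_K+\mathcal E(\phi(Z))+\frac\alpha2\mathbb ET^2+o(1)$, and $\mathcal E(\phi(Z))=\mathcal E_*$. ∎

### B.3 Completing the Proof of Theorem 3.1

Stereographic dilations make $\mathbb E|\phi(Z)-\phi(Z^+)|^2$ arbitrarily small. Lemma B.2 therefore gives $\inf_f\mathcal L_K(f)\le c_K+\mathcal E_*+o(1)$.

Every asymptotically optimal sequence thus satisfies the hypothesis of Lemma B.1 for large $K$. That lemma and Theorem 2.4 give the matching lower bound, which proves (a). They also force
$$\mathcal E(V_K)\to\mathcal E_*,\qquad \alpha\,\mathbb ET^2\to0.$$

By Lemma A.2 and the last assertion of Lemma B.1, the hypothesis of Lemma A.3 holds with $w_K=\rho_K(V_K)^{1/k}$. Since the sphere is bounded, (b) follows.

For $\alpha=0$, part (c) follows from (a) and Lemma B.2. For $\alpha>0$, it follows from $\mathbb ET^2\ge p_0\mathbb E_0T^2=2p_0\mathbb E|U-\mathbb EU|^2$. ∎

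## C. The Tail Index and Other Exponents

### C.1 Proof of Lemma 2.3

By Lebesgue differentiation, for $\mu$-almost every anchor the shortfall has a continuous distribution function asymptotic to $c\,\delta^{k/2}$ at zero, with $c>0$. Its values at the order statistics are distributed as $\Gamma_i/\Gamma_{K+1}$, where the $\Gamma_i$ are partial sums of standard exponentials. Uniformly for $i\le m$,
$$\tfrac k2\log\delta_{(i)}=\log i+\log(\Gamma_i/i)-\log(c\,\Gamma_{K+1})+o_{\mathbb P}(1).$$
The empirical mean square of $\log(\Gamma_i/i)$ tends to zero, while the empirical variance of $\log i$ tends to one. The regression slope therefore tends to $k/2$. ∎

### C.2 Proof of Theorem 3.3(a)

Setting $\alpha$ to zero changes every loss by at most $2\alpha$. Since $M$ is arbitrary, we may assume $\alpha=0$.

**Step 1: The identity is the best Möbius map.** By (2.1), $\mathcal L_K(\phi)$ is the value at $w=-b\log j$ of
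$$w\mapsto\mathbb E\log\Big(1+\sum_i\frac{g(|Z-Z_i|)}{g(|Z-Z^+|)}\,e^{w(Z_i)-w(Z^+)}\Big).$$
This functional is convex and rotation invariant. Averaging $w$ over rotations makes it constant, so $\mathcal L_K(\phi)\ge\mathcal L_K(\mathrm{id})$.

Let $I=\int|u-v|^{-2b}d\sigma(v)$, which is finite. The strong law and Fatou's lemma give
$$\liminf_K\,[\mathcal L_K(\mathrm{id})-\log K]\ge\log I+2b\,\mathbb E\log|Z-Z^+|.$$

**Step 2: An encoder that creates clusters.** Fix $0<\eta<1/2$. Take a maximal family of disjoint caps of small angular radius $r$. The doubled caps cover $\mathbb S$, so the family has total measure at least $2^{-k}$. Let $f$ contract each cap geodesically toward its center by the factor $\eta$, and fix all other points.

Within each cap, $f$ multiplies distances by factors in $[\eta/2,2\eta]$. The density of $\mu$ is therefore at most $(2/\eta)^k$, and $\mu\to\sigma$ weakly as $r\to0$. Since the kernel is integrable, we can fix $r$ so that $\int|u-v|^{-2b}d\mu(v)\le2I$ for all $u$. Jensen's inequality gives $\mathcal L_K(f)\le\mathbb E\log(1+2IKT^{2b})$, and hence
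$$\limsup_K\,[\mathcal L_K(f)-\mathcal L_K(\mathrm{id})]\le\log2+2b\,\mathbb E\log\frac T{|Z-Z^+|}.$$

**Step 3: Concentrating the augmentations.** Let $d(z)$ be the distance from $z$ to the cap boundaries. When $|Z-Z^+|<d(Z)$, the last ratio is at most $2\eta$ inside the caps and equals one outside them. In every case it is at most $2/d(Z)$, whose logarithm is integrable.

Take $p(t)\propto e^{-\kappa t^2/2}$ and let $\kappa\to\infty$. By the reverse Fatou lemma, the last expectation has upper limit at most $2^{-k}\log(2\eta)$. Choosing $\eta$ small and then $\kappa$ large completes the proof. ∎

### C.3 Proof of Theorem 3.3(b)

Let $\rho$ be the density of $\mu$, and put $F_u(t)=\mu(B(u,t))$. Using i.i.d. uniform variables $\xi_i$, couple the negative sums of $f$ and of the identity as
$$S_K(u)=\sum_iF_u^{-1}(\xi_i)^{-2b},\qquad S_K^0=\sum_iF^{-1}(\xi_i)^{-2b}.$$
The ratio $F_u^{-1}(\xi)/F^{-1}(\xi)$ is bounded above and away from zero. For almost every $u$, it tends to $\rho(u)^{-1/k}$ as $\xi\to0$.

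Since $2b\ge k$, the summands have infinite mean, and $S_K^0/K\to\infty$ almost surely. For each $\eta>0$, the terms with $\xi_i>\eta$ contribute only $O(K)$. Thus $S_K(u)/S_K^0\to\rho(u)^{2b/k}$ almost surely. By bounded convergence,
$$\mathbb E\log S_K(U)-\mathbb E\log S_K^0\to\frac{2b}k\int\rho\log\rho\,d\sigma.$$
Finally,
$$\ell=\log S_K(U)+2b\log T+\log\big(1+g(T)/S_K(U)\big).$$
The last term tends to zero and is dominated by the integrable variable $\log(1+g(T)/g(2))$. The same holds for the identity, which gives the stated limit.

The limit is nonnegative by Theorem 2.4. If it vanishes, apply Lemma A.2 to the constant sequence $V_n=f(Z)$. The exact case of Lemma A.3 then shows that $f$ is Möbius almost everywhere. The converse follows from conformal invariance. ∎
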